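# A second-moment proof of the convergence rate for network-supervised dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

Zhao et al. (2022) bounded the error of network-supervised dimension reduction in terms of a network effect factor defined through graph colouring. We prove their theorem, under its original hypotheses, by computing the variance of a sum. No covering argument, exponential moment or tail inequality is needed, because the eigenvalue separation assumed in the theorem already controls the dimension. The proof replaces the network effect factor by its square root, and removes a logarithmic factor and a degree restriction from the accompanying results. An example shows that the published rate can fail without the separation assumption. A second short argument gives a bound that holds without this assumption in every dimension.

*Some key words:* Dimension reduction; Eigenvalue gap; Graph colouring; Network; Second moment.

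## 1. Introduction

When a network is observed together with covariates, it is natural to ask which linear combinations of the covariates account for its links. Zhao et al. (2022) estimated such combinations from the eigenvectors of a matrix $\hat G$ that averages a contribution from every pair of nodes; see Wang et al. (in press) for a nonlinear development. For $n$ nodes and $p$ covariates, the main theorem of Zhao et al. (2022), their Theorem 1, gives

$$
\|\hat G-G_0\|_{\rm op}=O_p\{\delta_n+(pm_{\rm net}^2/n)^{1/2}\},\tag{1}
$$

with the same rate for eigenvalues and eigenvectors. Here $G_0$ is the population matrix, $\delta_n$ is the bias and $m_{\rm net}$ measures the dependence between pairs. Their Theorems 2–4 transfer (1) to the projection directions and express it through a maximum degree.

Bounds of this kind are usually obtained in two stages. The sum is first broken into sums of independent terms. We refer to Hoeffding (1963) for $U$-statistics, Janson (2004) for general dependency graphs, and Ke (2026) for edge colourings. A concentration inequality in operator norm is then proved for the pieces, using either a net of the sphere with Bernstein's inequality and a union bound (Vershynin, 2018, Theorem 4.6.1), or the variational formula for entropy (Zhivotovskiy, 2024).

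The first contribution of this paper is a proof of (1) that does without such an inequality. The hypotheses require $G_0$ to have $p$ eigenvalues with gaps bounded below, and they also bound $\|E(\hat G)\|_{\rm op}$. Together these force $p=O(1+\delta_n)$, so a variance calculation in Frobenius norm is enough.

This observation also shows that the original hypotheses exclude a growing dimension with bounded bias, although (1) is of evident interest in that regime. Our second contribution is to cover this regime too, by a separate argument that imposes a gap only at the eigenvalue whose eigenvector is being estimated. Complete proofs are in the Supplementary Material below.

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a random vector $X$, $\|X\|_{\psi_2}$ is the supremum of $k^{-1/2}(E|u^TX|^k)^{1/k}$ over $k\ge1$ and unit vectors $u$. Vectors are compared up to sign by $d(x,y)=\min(\|x-y\|,\|x+y\|)$. The letter $C$ stands for a quantity that depends only on the constants in the assumptions and may change from line to line. The dimension $p$ may vary with $n\ge2$.

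## 2. Network-supervised dimension reduction

### 2.1. Notation and background

Let $\mathcal P$ be the set of the $n(n-1)$ ordered pairs $e=(i,j)$ of distinct nodes. Each pair carries a covariate vector $X_e\in\mathbb R^p$ and a dissimilarity $s_e\in\mathbb R$. Put

$$
Z_e=s_eX_eX_e^T,\qquad \hat G=\frac1{|\mathcal P|}\sum_{e\in\mathcal P}Z_e,\qquad G_{0n}=E(\hat G),\qquad \delta_n=\|G_{0n}-G_0\|_{\rm op}.
$$

Zhao et al. (2022) take $G_0$ to be the limit of $G_{0n}$; here it can be any nonrandom symmetric matrix. The eigenvalues of $G_0$ are $\lambda_1\ge\cdots\ge\lambda_p$, with orthonormal eigenvectors $v_i$. Those of $\hat G$ are $\hat\lambda_i$ and $\hat v_i$.

The method also involves a symmetric positive-definite matrix $A$, whose eigenvalues stay bounded away from zero and infinity, and a positive-definite estimator $\hat A$. If $A$ is known, then $\hat A=A$. Let $G_{0A}=A^{-1/2}G_0A^{-1/2}$ have eigenvalues $\phi_1\ge\cdots\ge\phi_p$ and orthonormal eigenvectors $\psi_i$. Let $\hat\psi_i$ be the corresponding eigenvectors of $\hat A^{-1/2}\hat G\hat A^{-1/2}$. The projection directions and their estimators are

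$$
\beta_i=A^{-1/2}\psi_i,\qquad \hat\beta_i=\hat A^{-1/2}\hat\psi_i .
$$

### 2.2. Connections to other proofs

The argument outlined in §3 of Zhao et al. (2022) pairs the nodes according to a permutation, groups the pairs, and studies the quadratic form in each fixed direction. Their degree bound requires a further construction, with one exceptional group in which independence may fail. Our comparison is with that outline and with the general methods cited in §1; we have not consulted their supplement.

We retain the grouping of pairs, which is needed even to define $m_{\rm net}$, and use one fixed edge colouring in the manner of Ke (2026). After that, the proof of Theorem 1 uses only pairwise independence within groups and fourth moments of the covariates. Eigenvectors are handled by the version of the Davis & Kahan (1970) inequality due to Yu et al. (2015), whose short proof is included.

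For Theorem 3, the device of averaging over two Euclidean balls is taken from Zhivotovskiy (2024, §2.1 of the arXiv version), who builds on work of Catoni. We apply Jensen's inequality in place of the entropy formula, and obtain bounds in expectation that can be added over the groups.

## 3. Asymptotics

In the generalized graphon model of Zhao et al. (2022), a set $N_i$ indexes the shared latent variables that act on node $i$. Call $I\subset\mathcal P$ a *matching* if no node occurs in two of its members. Call a matching *separated* if the sets $N_i\cup N_j$, for $(i,j)\in I$, are disjoint. We use the model only through its conditional independence property: for separated $I$, the $s_e$ $(e\in I)$ are independent given $\mathcal X=(X_e)_{e\in\mathcal P}$.

The network effect $m=m_{\rm net}$ is the least integer such that every matching can be divided into at most $m$ separated sets. This agrees with the original definition, since every matching is contained in one of the form $\{(\sigma(2k-1),\sigma(2k)):1\le k\le n/2\}$ for a permutation $\sigma$. Clearly $1\le m\le n$.

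The hypotheses are those of the original theorem.

**Assumption 1.** The conditional independence property holds, and the $X_e$ $(e\in I)$ are independent for every separated $I$. For every $e$, we have $\|X_e\|_{\psi_2}\le K_0$ and $|s_e|\le c_0$ almost surely, and the law of $s_e$ given $\mathcal X$ equals its law given $X_e$.

**Assumption 2.** There are constants $\delta,\delta_A>0$, not depending on $n$ or $p$, such that $\lambda_i-\lambda_{i+1}\ge\delta$ and $\phi_i-\phi_{i+1}\ge\delta_A$ for all $i<p$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $\rho_n=\delta_n+(m/n)^{1/2}$. Then*

(i) $E\|\hat G-G_0\|_{\rm op}\le C\rho_n$;

(ii) $\max_i|\hat\lambda_i-\lambda_i|=O_p(\rho_n)$ *and* $\max_i d(\hat v_i,v_i)=O_p(\rho_n)$.

Since $m\le pm^2$, Markov's inequality shows that this contains both parts of Theorem 1 of Zhao et al. (2022). The bound on $\|G_0\|_{\rm op}$ in their part (ii) is not required. The absence of $p$ from $\rho_n$ reflects the strength of Assumption 2, and $C$ depends on $\delta$. The next result gives the rate for the directions, which is the subject of their Theorem 3.

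**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\|\hat A^{-1/2}-A^{-1/2}\|_{\rm op}=O_p(\tau_n)$, with $\tau_n=0$ if $A$ is known. Then $\max_i d(\hat\beta_i,\beta_i)=O_p(\rho_n+\tau_n)$.*

Let $d_{\max}=\max_i|\{j:N_j\cap N_i\ne\emptyset\}|\ge1$. Under the condition $d_{\max}<n^{1/2}$, Theorems 2 and 4 of Zhao et al. (2022) replace $m$ by

$$
\tilde m=1+\frac{\log(n/4)}{\log\{4d_{\max}/(4d_{\max}-1)\}}.
$$

Both follow, without that condition, from the next proposition.

**Proposition 1.** *We have $m\le2d_{\max}-1$. In particular, $m\le\tilde m$ for $n\ge7$.*

We now drop Assumption 2. Call an eigenvalue *isolated* if its distance from all the other eigenvalues, counted with multiplicity, is at least a fixed positive constant.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $x_n=pm/n$.*

(i) *For all $n$ and $p$,*

$$
E\max_i|\hat\lambda_i-\lambda_i|\le E\|\hat G-G_0\|_{\rm op}\le\delta_n+312\,c_0K_0^2\max(x_n^{1/2},x_n).
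$$

(ii) *If $\lambda_i$ is isolated, then $d(\hat v_i,v_i)=O_p(\delta_n+x_n^{1/2})$. If $\phi_i$ is isolated and $\hat A$ is as in Theorem 2, then $d(\hat\beta_i,\beta_i)=O_p(\delta_n+x_n^{1/2}+\tau_n)$.*

When $p=O(n)$, both $x_n^{1/2}$ and $x_n$ are $O\{(pm^2/n)^{1/2}\}$. Thus (1) holds throughout this range with no condition on the eigenvalues. Part (ii) places no restriction on $p$.

## 4. Examples

The first example shows that any proof of (1) for unrestricted $p$ has to use Assumption 2.

**Example 1.** Let $N_i=\{i\}$, $s_{ij}=1$ and $X_{ij}=X_i-X_j$, where the $X_i$ are independent $N(0,I_p)$ vectors. Assumption 1 holds, with $m=1$, $G_0=2I_p$ and $\delta_n=0$. The matrix $\hat G$ is twice the sample covariance matrix. Its rank is less than $n$, and its trace is distributed as $2\chi^2_{p(n-1)}/(n-1)$. Hence $\|\hat G-G_0\|_{\rm op}\ge p/n-2$ with probability tending to one, and (1) fails if $p/n\to\infty$.

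The second shows that the order $(m/n)^{1/2}$ in Theorem 1 is attained.

**Example 2.** Take $p=1$ and divide the nodes into $k$ blocks of size $b$. For $i$ in block $l$, let $N_i=\{l\}$, $s_{ij}=1$ and $X_{ij}=Y_l$, where the $Y_l$ are independent standard normal variables. Both assumptions hold, with $G_0=1$ and $\delta_n=0$, and $m<2b$ by Proposition 1. Since $\hat G\sim\chi_k^2/k$, the error as $k\to\infty$ has exact order $k^{-1/2}=(b/n)^{1/2}\ge\{m/(2n)\}^{1/2}$.

## Supplementary Material

### S1. Proof of Theorem 1

**Lemma 1.** *Under Assumption 1, $\mathcal P$ can be partitioned into sets $I_1,\ldots,I_L$ with $L/|\mathcal P|\le4m/n$, such that the $Z_e$ are independent within each set.*

*Proof.* Classify $(i,j)$ by the residue of $i+j$ modulo $n$ and the sign of $i-j$. Each of the $2n$ classes is a matching, because the residue determines the partner of a node and the sign determines their order. Dividing each class into at most $m$ separated sets gives $L\le2nm\le4m|\mathcal P|/n$.

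For separated $I$ and bounded measurable functions $g_e$, Assumption 1 gives

$$
E\prod_{e\in I}g_e(Z_e)=E\prod_{e\in I}E\{g_e(Z_e)\mid\mathcal X\}=E\prod_{e\in I}E\{g_e(Z_e)\mid X_e\}=\prod_{e\in I}E\{g_e(Z_e)\}.\qquad\square
$$

*Proof of Theorem 1(i).* Put $\kappa=2c_0K_0^2$. For $\|u\|,\|v\|\le1$ and $k\ge1$, the Cauchy–Schwarz inequality gives

$$
E|u^TZ_ev|^k\le c_0^k\bigl(E|u^TX_e|^{2k}\,E|v^TX_e|^{2k}\bigr)^{1/2}\le(\kappa k)^k.\tag{S1}
$$

Taking $k=1$ shows that $\|G_{0n}\|_{\rm op}\le\kappa$. Taking $k=2$ shows that every entry of $Z_e$ has variance at most $4\kappa^2$.

Let $S_l=\sum_{e\in I_l}\{Z_e-E(Z_e)\}$. Variances add within $I_l$, so $E\|S_l\|_F^2\le4\kappa^2p^2|I_l|$. By the triangle and Cauchy–Schwarz inequalities,

$$
E\|\hat G-G_{0n}\|_F\le\frac{2\kappa p}{|\mathcal P|}\sum_{l=1}^L|I_l|^{1/2}\le2\kappa p\Bigl(\frac L{|\mathcal P|}\Bigr)^{1/2}\le4\kappa p\Bigl(\frac mn\Bigr)^{1/2}.
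$$

By Assumption 2,

$$
(p-1)\delta\le\lambda_1-\lambda_p\le2\|G_0\|_{\rm op}\le2(\kappa+\delta_n),
$$

so $p\le C(1+\delta_n)$. Since $\|\cdot\|_{\rm op}\le\|\cdot\|_F$ and $m\le n$,

$$
E\|\hat G-G_0\|_{\rm op}\le\delta_n+C(1+\delta_n)(m/n)^{1/2}\le C\rho_n.\qquad\square
$$

Either half of Assumption 2 would suffice for this part, because $\phi_1-\phi_p\le C\|G_0\|_{\rm op}$ as well.

Part (ii) follows from part (i), Markov's inequality and the following standard lemma.

**Lemma 2.** *Let the symmetric matrices $H$ and $\hat H$ have decreasingly ordered eigenvalues $\mu_i$ and $\hat\mu_i$, with orthonormal eigenvectors $y_i$ and $\hat y_i$. Put $h=\|\hat H-H\|_{\rm op}$. Then $|\hat\mu_i-\mu_i|\le h$. If $|\mu_j-\mu_i|\ge\gamma>0$ for all $j\ne i$, then $d(\hat y_i,y_i)\le2^{3/2}h/\gamma$.*

*Proof.* The first claim is Weyl's inequality (Bhatia, 1997, Corollary III.2.6). It shows that

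$$
(H-\mu_iI_p)\hat y_i=(H-\hat H)\hat y_i+(\hat\mu_i-\mu_i)\hat y_i
$$

has norm at most $2h$. Put $a=|\hat y_i^Ty_i|$. Expanding $\hat y_i$ in the basis $(y_j)$ gives $\gamma^2(1-a^2)\le4h^2$. Finally, $d(\hat y_i,y_i)^2=2(1-a)\le2(1-a^2)$. $\square$

### S2. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Write $R=A^{-1/2}$, $\hat R=\hat A^{-1/2}$, $\eta=\|\hat R-R\|_{\rm op}$ and $\epsilon=\|\hat G-G_0\|_{\rm op}$.

Suppose first that $\epsilon+\eta+\delta_n\le1$. Then $R$, $\hat R$ and $G_0$ have operator norms at most $C$, so

$$
\hat R\hat G\hat R-RG_0R=\hat R(\hat G-G_0)\hat R+(\hat R-R)G_0\hat R+RG_0(\hat R-R)
$$

has operator norm at most $C(\epsilon+\eta)$. Lemma 2 gives $d(\hat\psi_i,\psi_i)\le C(\epsilon+\eta)$. If instead $\epsilon+\eta+\delta_n>1$, use $d(\hat\psi_i,\psi_i)\le2$. In both cases,

$$
d(\hat\beta_i,\beta_i)\le\eta+\|R\|_{\rm op}\,d(\hat\psi_i,\psi_i)\le C\{\min(\epsilon,1)+\eta+\delta_n\}.\tag{S2}
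$$

The constant is the same for all $i$, so Theorem 1(i) completes the proof. $\square$

*Proof of Proposition 1.* Each $N_i$ meets $N_j$ for at most $d_{\max}-1$ nodes $j\ne i$. A member of a matching therefore shares a latent index with at most $2d_{\max}-2$ other members. Colouring the members one at a time, avoiding the colours of those others, yields at most $2d_{\max}-1$ separated sets.

For $n\ge7$ we have $\log(n/4)>1/2$. The inequality $\log(1+z)\le z$ then gives $\tilde m\ge1+(4d_{\max}-1)/2>2d_{\max}$. $\square$

### S3. Proof of Theorem 3

Let $U$ and $V$ be uniform on the unit ball of $\mathbb R^p$, independent of each other and of the data. Given a nonrandom $p\times p$ matrix $M$, choose unit vectors $u,v$ with $u^TMv=\|M\|_{\rm op}$. The event $\{\|U-u/2\|\le1/2,\ \|V-v/2\|\le1/2\}$ has probability $4^{-p}$. Conditionally on it, $U$ and $V$ are independent with means $u/2$ and $v/2$. Jensen's inequality on this event gives

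$$
\exp(\|M\|_{\rm op}/4)\le4^pE\exp(U^TMV).\tag{S3}
$$

Next, let $0<\theta\le1$, and put $W=\theta u^TZ_ev/(6\kappa)$ for any fixed $u,v$ in the unit ball. By (S1) and $k^k\le3^kk!$, we have $E|W|^k/k!\le(\theta/2)^k$. Summing the exponential series gives

$$
E\exp(W)\le1+E(W)+\theta^2/2\le\exp\{E(W)+\theta^2/2\}.\tag{S4}
$$

Apply (S3) to $M=\theta S_l/(6\kappa)$, conditionally on the data, and take expectations. Given $(U,V)$, the expectation on the right factorizes over $e\in I_l$ by Lemma 1. Jensen's inequality and (S4) therefore yield

$$
\exp\Bigl(\frac{\theta E\|S_l\|_{\rm op}}{24\kappa}\Bigr)\le4^pE\exp\Bigl(\frac{\theta U^TS_lV}{6\kappa}\Bigr)\le4^p\exp(\theta^2|I_l|/2).
$$

As $\log4<3/2$, this gives $E\|S_l\|_{\rm op}\le36\kappa p/\theta+12\kappa\theta|I_l|$. Summing over $l$ and dividing by $|\mathcal P|$,

$$
E\|\hat G-G_{0n}\|_{\rm op}\le144\kappa x_n/\theta+12\kappa\theta.
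$$

With $\theta=\min(1,x_n^{1/2})$, the right-hand side is at most $156\kappa\max(x_n^{1/2},x_n)$. Adding $\delta_n$ and applying Weyl's inequality proves (i).

For (ii), with $\epsilon=\|\hat G-G_0\|_{\rm op}$, we have $E\min(\epsilon,1)\le\delta_n+Cx_n^{1/2}$. This follows from (i) if $x_n\le1$ and is trivial otherwise. If $\lambda_i$ is isolated, Lemma 2 and $d(\hat v_i,v_i)\le2$ give $d(\hat v_i,v_i)\le C\min(\epsilon,1)$. If $\phi_i$ is isolated, (S2) holds for that $i$, since its proof uses no other gap. Markov's inequality gives both conclusions. $\square$

## References

Bhatia, R. (1997). *Matrix Analysis*. New York: Springer.

Davis, C. & Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Struct. Algor.* **24**, 234–48.

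Ke, Z. T. (2026). Concentration inequalities for incomplete U-statistics over arbitrary sampling graphs. *arXiv*: 2607.17048.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

Wang, Z., Zheng, S. & Zhao, J. (in press). Nonlinear analysis of nodal covariates in networks: Dimension reduction and clustering. *Statist. Sinica*, DOI: 10.5705/ss.202025.0362.

Yu, Y., Wang, T. & Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* **102**, 315–23.

Zhao, J., Liu, X., Wang, H. & Leng, C. (2022). Dimension reduction for covariates in network data. *Biometrika* **109**, 85–102.

Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electron. J. Prob.* **29**, 1–28. *arXiv*: 2108.08198.
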